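# The Price of Myopia for Independent, Uninterruptible Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the value of planning in generate-and-test deliberation. Einav and Fehling obtain an optimal $K$-step strategy from a table with one column for each number of remaining steps. We ask how many steps are needed to do equally well with the one-step column alone, that is, by always evaluating the method with the largest expected improvement. For integer costs bounded by $V$, we prove that the worst-case number is

$$\frac{\ln\left(\ln\ln V+\frac{\ln V}{K}\right)}{\ln\frac{K}{K-1}}+O(K).$$

For $K\ge\ln V$ this is $K\ln\ln\ln V+O(K)$. With $1/\varepsilon$ in place of $V$, the same formula gives the number of steps needed to obtain a fraction $1-\varepsilon$ of the optimal saving, whatever the size of the costs. The standard guarantee for greedy strategies requires $K\ln(1/\varepsilon)$ steps.

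## 1 Introduction

This paper concerns the value of planning in generate-and-test deliberation. In the model of Einav and Fehling [6], an agent has several randomized methods for solving a problem. It evaluates them one at a time, repeating methods as it wishes, and finally executes the cheapest solution found. If $K$ evaluations are allowed, dynamic programming gives an optimal strategy. The strategy is a table indexed by the best cost so far and the number of steps left.

A *myopic* strategy acts at every step as though that step were the last. It needs neither the table nor the deadline, and it is generally not optimal. We measure its loss in deliberation: how many myopic steps are worth $K$ optimally planned ones?

We determine this number up to an additive $O(K)$, for all $K$ and all cost ranges. No constant multiple of $K$ suffices, even against a strategy that repeats a single method. For long horizons, however, the required multiple is only the triple logarithm of the cost range. The bounds do not depend on the number of methods or on their distributions.

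Section 2 gives an example, and Section 3 defines the problem. Section 4 proves an explicit, doubly logarithmic bound. Section 5 improves it to the sharp bound, and Section 6 constructs matching instances. Section 7 reviews related work, and Section 8 gives a summary and open problems.

## 2 Motivating Example

Suppose that a design system improves a circuit layout by running randomized routines. It has many specialists, each of which either reaches one particular level of quality or fails. It also has a generalist, which has some chance of reaching every level.

At each level there may be a specialist whose expected improvement is slightly larger than the generalist's. A myopic controller then passes through the levels one by one and never calls the generalist, which would often have skipped many levels at once. How much time can be lost in this way? Can some other collection of routines make the loss larger?

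On small problems little is lost. In the numerical example of [6], two methods return costs $0,1,2$ with probabilities $(.4,.5,.1)$ and $(.5,.1,.4)$, and the initial cost is 2. Three optimal steps give expected cost $.153$. Three myopic steps give $.157$, and four give $.0782$. We will see that a long chain of specialists is the worst case, up to $O(K)$ steps.

## 3 Problem Statement

We use the $K$-bound model of [6, Section 4]. There are finitely many methods. Method $M_i$ returns a solution of random cost $X_i$, which takes finitely many nonnegative integer values with known rational probabilities. A solution of positive integer cost $x$ is available initially. Each evaluation takes one step and incurs no other cost.

**Assumption 1** *All evaluations are independent, including repeated evaluations of one method.*

Let $Y_n$ be the least cost known after $n$ steps, so that $Y_0=x$. The optimal expected cost with $k$ steps left satisfies

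$$C^0(y)=y,\qquad C^k(y)=\min_i E\,C^{k-1}(\min(y,X_i)).$$

Column $k$ of the strategy table lists a minimizing method for each $y$. Column 1 maximizes the expected improvement $I_i(y)=E(y-X_i)^+$.

**Definition 3.1** *A strategy is myopic if at each step it evaluates a method maximizing $I_i(Y_n)$. Ties may be broken arbitrarily.*

**Definition 3.2** *$N(K,V)$ is the least $n$ such that $EY_n\le C^K(x)$ for every problem with $x\le V$ and every myopic strategy.*

**Definition 3.3** *$N_\varepsilon(K)$ is the least $n$ such that $EY_n\le C^K(x)+\varepsilon(x-C^K(x))$ for every problem and every myopic strategy.*

A myopic strategy is optimal for $K=1$, so we take $K\ge2$. We also take $V\ge16$ and $0<\varepsilon\le1/16$. Put

$$\kappa=\frac1{\ln\frac K{K-1}},\qquad T(K,L)=\kappa\ln\Big(\ln L+\frac LK\Big).$$

Note that $K-1\le\kappa\le K$. Theorems 5.1 and 6.1 together establish

$$N(K,V)=T(K,\ln V)+O(K),\qquad N_\varepsilon(K)=T\big(K,\ln\tfrac1\varepsilon\big)+O(K).\tag{1}$$

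All implied constants in this paper are absolute. For $L\ge2$, changing $L$ by a bounded amount changes $T(K,L)$ by $O(K)$.

## 4 Myopic Strategies: A Doubly Logarithmic Bound

### 4.1 Bounding the Optimal Strategy

For integers $y\ge0$, let $H(y)=\max_i I_i(y)$, and extend $H$ by linear interpolation. Each $I_i$ is linear between integers, and

$$I_i(y+1)-I_i(y)=\Pr(X_i\le y).$$

Thus $H$ is convex, $H(0)=0$, its slopes lie in $[0,1]$, and $I_i\le H$ everywhere.

Let $q(z)$ be one minus the right derivative of $H$ for $0\le z<x$, and let $q(z)=0$ for $z\ge x$. Then $q$ is nonincreasing and constant on each interval $[j,j+1)$. Moreover,

$$H(y)=\int_0^y(1-q)\qquad(0\le y\le x).$$

Let $Z$ be the nonnegative integer random variable with $\Pr(Z>z)=q(z)^K$. Put $\mu=EZ=\int_0^xq^K$.

**Lemma 4.1** $C^K(x)\ge\mu$.

**Proof:** For integers $0\le y\le x$, put $D_k(y)=\int_0^yq^k$, with $D_0(y)=y$. For every method,

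$$D_k(y)-E\,D_k(\min(y,X_i))=\int_0^yq(z)^k\Pr(X_i\le z)\,dz.$$

On $[0,y)$, the function $q^k$ is a nonnegative combination of indicators of intervals $[0,w)$ with $w\le y$. For each such interval,

$$\int_0^w\Pr(X_i\le z)\,dz=I_i(w)\le\int_0^w(1-q).$$

The difference above is therefore at most $\int_0^yq^k(1-q)=D_k(y)-D_{k+1}(y)$. Hence $E\,D_k(\min(y,X_i))\ge D_{k+1}(y)$, and induction gives $C^k\ge D_k$. ∎

### 4.2 Properties of Myopic Steps

From now on, $Y_n$ is generated by a myopic strategy.

**Lemma 4.2** *Given any history with $Y_n=y$, and any real $z\in[0,y]$,*

$$E(Y_{n+1}-z)^+\le\int_z^yq,\qquad\Pr(Y_{n+1}=y)\ge q(y).$$

**Proof:** The selected method has $I_i(y)=H(y)$. Therefore

$$E(Y_{n+1}-z)^+=y-z-I_i(y)+I_i(z)\le y-z-H(y)+H(z)=\int_z^yq.$$

The second claim is trivial for $y=x$. For $y<x$,

$$\Pr(X_i\le y)=I_i(y+1)-I_i(y)\le H(y+1)-H(y)=1-q(y).\qquad∎$$

Since $q$ is nonincreasing, the first inequality implies, for all $z\ge0$,

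$$E(Y_{n+k}-z)^+\le q(z)^k\,E(Y_n-z)^+.\tag{2}$$

Let $b$ be an integer median of $Z$, and put

$$A=E(Z-b)^+=\int_b^\infty q^K,\qquad B=E(b-Z)^+.$$

Thus $\mu=b+A-B$. The next lemma shows that it is enough to control the excess over $b$.

**Lemma 4.3** *If $\delta\ge0$ and $E(Y_n-b)^+\le2A+\delta$, then $EY_{n+2K}\le\mu+\delta$.*

**Proof:** Initially $EY_n\le\mu+A+B+\delta$. As long as $EY_k\ge\mu$, Jensen's inequality gives

$$EY_k-EY_{k+1}=EH(Y_k)\ge H(\mu).$$

A median minimizes mean absolute deviation, so

$$KH(\mu)\ge\int_0^\mu(1-q^K)=E(\mu-Z)^+=\tfrac12E|Z-\mu|\ge\tfrac12(A+B).$$

Within $2K$ steps, the mean therefore either falls below $\mu$ or decreases by at least $A+B$. ∎

### 4.3 Rescaling the Problem

For $R>0$ with $R\ge A$, define the *scaled excess*

$$S_n=(Y_n-b)^+/R.$$

**Lemma 4.4** *Suppose that $n(L)$ steps always suffice to bring a scaled excess from $S_0\le e^L$ to expectation at most 2. Then*

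$$N(K,V)\le n(\ln V)+3K,\qquad N_\varepsilon(K)\le n\big(\ln(1+2/\varepsilon)\big)+2K.$$

**Proof:** For the first bound take $R=\max(A,1)$, so that $S_0\le V$. Since $q$ is constant on $[b,b+1)$, we have $q(b)^K\le\min(A,1)$. By (2), after $n(\ln V)+K$ steps the expected excess over $b$ is at most $2R\min(A,1)=2A$. Apply Lemmas 4.3 and 4.1.

For the second bound we may assume $\mu<x$, since otherwise $C^K(x)=x$. Take $R=\max(A,\varepsilon(x-\mu)/2)$. As $x-b\le x-\mu+A$, we have $S_0\le1+2/\varepsilon$. Lemma 4.3 then applies with $\delta=\varepsilon(x-\mu)$. It gives expected cost at most $(1-\varepsilon)\mu+\varepsilon x\le(1-\varepsilon)C^K(x)+\varepsilon x$. ∎

To follow the scaled excess, put

$$Q(s)=q(b+Rs),\qquad r(s)=\frac1s\int_0^sQ\quad(s>0).$$

Both functions are nonincreasing. Since $\int_0^\infty Q^K=A/R\le1$, Jensen's inequality gives

$$Q(s)\le r(s)\le s^{-1/K}.\tag{3}$$

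Given a history with $S_n=s>0$, write $\xi=S_{n+1}/s\in[0,1]$. Lemma 4.2 says that

$$E\xi\le r(s),\qquad\Pr(\xi=1)\ge Q(s).\tag{4}$$

In particular, $ES_{n+1}\le E\big(S_n^{1-1/K}\big)\le(ES_n)^{1-1/K}$. Iteration gives

$$ES_{n+k}\le(ES_n)^{\exp(-k/\kappa)}.\tag{5}$$

**Theorem 4.1** $N(K,V)\le\lceil\kappa\ln\log_2V\rceil+3K$.

**Proof:** Combine (5) with Lemma 4.4. ∎

For example, $8K$ myopic steps suffice whenever costs fit in 64 bits.

## 5 Myopic Strategies: The Sharp Upper Bound

The derivation of (5) used only the first half of (4). The second half also helps. If a step often achieves nothing but has a given mean improvement, then its successes must be large. We will show that, outside a sparse set of scales, either successes typically divide $s$ by nearly $\ln s$ or the mean already falls quickly.

If $Q(0)=0$, then $S_1=0$. We therefore assume $Q(0)>0$, so that $r$ is positive. Put

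$$h(s)=-\ln r(s).$$

This function is nondecreasing, and $h(s)\ge(\ln s)/K$ by (3).

### 5.1 Estimates for a Single Step

**Lemma 5.1** *For $0<\beta<1$,*

$$\Pr(\xi>\beta)\le\exp\Big(-h(s)+\frac{2(h(2s)-h(s))}\beta\Big).$$

**Proof:** Write $r=r(s)$, $Q=Q(s)$ and $\eta=1-Q/r$. We have $r(2s)\le(r+Q)/2=r(1-\eta/2)$, and hence $\eta\le2(h(2s)-h(s))$.

Let $p=\Pr(\xi=1)\ge Q$. Since $r\ge E\xi\ge p+\beta\Pr(\beta<\xi<1)$,

$$\Pr(\xi>\beta)\le p+\frac{r-p}\beta\le Q+\frac{r-Q}\beta\le r\Big(1+\frac\eta\beta\Big)\le re^{\eta/\beta}.\qquad∎$$

**Lemma 5.2** *Let $0<\theta<\gamma$ and $t=1+1/(\gamma-\theta)$. If $\zeta\in[0,1]$ is random and $E\zeta\le e^{-\gamma}$, then $Ee^{-\theta t(1-\zeta)}\le e^{-\theta}$.*

**Proof:** By convexity, the expectation is at most $e^{-\gamma}+(1-e^{-\gamma})e^{-\theta t}$. The inequality $e^{-u}\le1/(1+u)$ and the concavity of $1-e^{-u}$ give, respectively,

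$$e^{-\theta t}\le e^{-\theta}\,\frac{\gamma-\theta}\gamma,\qquad(1-e^{-\gamma})\frac{\gamma-\theta}\gamma\le1-e^{-(\gamma-\theta)}.$$

The expectation is thus at most $e^{-\gamma}+e^{-\theta}(1-e^{\theta-\gamma})=e^{-\theta}$. ∎

### 5.2 Descending through the Scales

Put $\ell_j=\ln j-5\ln\ln j$. Fix an absolute integer $j_0\ge20$ such that, for $j\ge j_0$, the sequence $\ell_j$ increases and $\ell_j\ge\frac12\ln j$.

**Lemma 5.3** *There is an absolute constant $c$ with the following property. Let $U\ge j_0$ be an integer. From any history with $S_n\le e^{U+1}$, a further*

$$K\ln\ln U+O(K+U/\ln U)$$

*steps bring the conditional expectation of the scaled excess to at most $c$.*

**Proof:** We count time from the given history.

*Step 1: Classifying the scales.* For $j_0\le j\le U$, call $(e^j,e^{j+1}]$ cell $j$, and write $h_j=h(e^j)\ge j/K$. The cell is

- *steep* if $h_j\ge(j\ln j)/K$;
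- *flat* if it is not steep and $h_{j+2}-h_j\le(\ln j)^3/K$;
- *bad* otherwise.

Consider the bad cells with $J\le j<2J$, where $J\ge j_0$. All their values $h_j$ lie in $[0,2J\ln(2J)/K]$. If $j<j'$ are two of them with the same parity, then

$$h_{j'}\ge h_{j+2}>h_j+(\ln J)^3/K.$$

There are consequently $O(J/\ln^2J)$ such cells. Summing over $J=j_0,2j_0,4j_0,\dots$ gives

$$\sum_{j\text{ bad}}\Big(1+\frac Kj\Big)=O\Big(K+\frac U{\ln^2U}\Big).\tag{6}$$

*Step 2: A potential.* Fix an integer $m\in[j_0,U]$. We will bound the probability of remaining above $e^m$. For $m\le j\le U$, set

$$\theta=\frac m{4K},\qquad\gamma_j=\frac jK\Big(1-\frac2{\ln^2j}\Big),\qquad t_j=1+\frac1{\gamma_j-\theta},\qquad f_j=\frac{t_j}{\ell_j}.$$

We have $\gamma_j-\theta\ge j/(4K)$ and $K/j\le t_j\le1+4K/j$. The sequence $f_j$ decreases.

Let $F$ be the continuous function on $(-\infty,U+1]$ with $F(m)=0$, slope $f_j$ on $[j,j+1]$, and slope $f_m$ to the left of $m$. Define

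$$\Psi(s)=F(\ln s)+\sum_{j\ge m,\ j\text{ bad}}t_j\min(s/e^j,\,e),\qquad\Psi(0)=-\infty.$$

Every term is nondecreasing in $s$, and $\Psi(s)\ge0$ for $s>e^m$. Expanding the definition of $f_j$ gives

$$f_j\le\frac2{\ln j}+\frac K{j\ln j}\Big(1+O\Big(\frac{\ln\ln j}{\ln j}+\frac mj\Big)\Big).$$

Both $\sum_{j\ge m}\ln\ln j/(j\ln^2j)$ and $\sum_{j\ge m}m/j^2$ are bounded, while $\sum_{j=m}^U1/(j\ln j)\le\ln\ln U$. Together with (6), this yields

$$\Psi(e^{U+1})\le\Psi^*=K\ln\ln U+O(K+U/\ln U),\tag{7}$$

where $\Psi^*$ does not depend on $m$.

*Step 3: Progress in every cell.* Let the current value $s$ lie in cell $j\ge m$, and put $\Delta=\Psi(s)-\Psi(\xi s)$. We claim that

$$Ee^{-\theta\Delta}\le e^{-\theta}.\tag{8}$$

All slopes of $F$ to the left of $\ln s$ are at least $f_j$, so $\Delta\ge f_j\ln(1/\xi)$.

If the cell is steep, put $\alpha=\theta K/(j\ln j)\in(0,1)$. Since $\theta f_j\ge\alpha$,

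$$Ee^{-\theta\Delta}\le E\xi^\alpha\le r(s)^\alpha\le e^{-\alpha h_j}\le e^{-\theta}.$$

If the cell is flat, take $\beta=e^{-\ell_j}=(\ln j)^5/j$. Both $s$ and $2s$ lie in $[e^j,e^{j+2}]$. Lemma 5.1 therefore gives

$$\Pr(\xi>\beta)\le\exp\Big(-\frac jK+\frac{2j}{K\ln^2j}\Big)=e^{-\gamma_j}.$$

When $\xi\le\beta$, we have $\Delta\ge f_j\ell_j=t_j$. Apply Lemma 5.2 with $\zeta$ the indicator of $\xi>\beta$.

If the cell is bad, its own term in $\Psi$ gives $\Delta\ge t_j(s-\xi s)/e^j\ge t_j(1-\xi)$. Also $E\xi\le e^{-j/K}\le e^{-\gamma_j}$. Apply Lemma 5.2 with $\zeta=\xi$. This proves (8).

*Step 4: Summing the tails.* The process $S_n$ never increases. By (8), each step therefore multiplies the expectation of $e^{\theta\Psi(S_n)}\mathbf 1\{S_n>e^m\}$ by at most $e^{-\theta}$. For $n\ge\Psi^*+8K$, (7) gives

$$\Pr(S_n>e^m)\le e^{\theta(\Psi^*-n)}\le e^{-2m}.$$

This holds for every integer $m\in[j_0,U]$. Hence

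$$ES_n\le e^{j_0}+\sum_{m\ge j_0}e^{m+1}e^{-2m},$$

which is an absolute constant. ∎

**Theorem 5.1** $N(K,V)\le T(K,\ln V)+O(K)$ *and* $N_\varepsilon(K)\le T(K,\ln\frac1\varepsilon)+O(K)$.

**Proof:** Suppose $S_0\le e^L$, where $L\ge\ln16$. It suffices to bring $ES_n$ below an absolute constant in $T(K,L)+O(K)$ steps. By (5), another $O(K)$ steps then bring it to at most 2, and Lemma 4.4 applies.

Let $U=\max(j_0,\lceil K\ln K\rceil)$. Then $U/\ln U=O(K)$ and $(K-\kappa)\ln\ln U=O(K)$.

If $L\le U$, apply Lemma 5.3 with $\max(j_0,\lceil L\rceil)$ in place of $U$. It requires $\kappa\ln\ln L+O(K)$ steps.

If $L>U$, then by (5) the first $\lceil\kappa\ln(L/U)\rceil$ steps bring the mean to at most $e^U$. After $K$ more steps, (2) and (3) give

$$E(S_n-e^U)^+\le Q(e^U)^Ke^U\le1.$$

For $s>e^{U+1}$ we have $s\le2(s-e^U)$. Histories with $S_n>e^{U+1}$ thus contribute at most 2 to the mean, now and at all later times. Apply Lemma 5.3 to the other histories. The mean falls to at most $c+2$ after a total of

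$$\kappa\ln(L/U)+K\ln\ln U+O(K)=\kappa\ln(L/K)+O(K)$$

steps. In both cases the count is at most $T(K,L)+O(K)$. ∎

## 6 Problems on Which Myopic Strategies Are Slow

### 6.1 Specialists and a Generalist

Fix $L\ge40$. Starting from $a_0=L$, define

$$a_{j+1}=(1-1/K)\,a_j-\ln(100a_j),$$

and stop at the first term $a_d<40$. Since $\ln(100a)\le a/4$ for $a\ge40$,

$$a_j/4\le a_{j+1}\le a_j-1,\qquad a_d\ge10,\qquad\sum_{j=0}^da_j^{-2}<\frac19.\tag{9}$$

Define probabilities, gaps and cost levels by

$$p_j=1-e^{-a_j/K}\quad(0\le j\le d),$$

$$g_j=\big\lfloor e^{a_{j+1}}/a_{j+1}^2\big\rfloor\quad(0\le j<d),\qquad g_d=0,\qquad y_j=\sum_{i=j}^dg_i.$$

The initial cost is $x=y_0$, and (9) gives $x<e^L$. There are $d+1$ methods:

- For $0\le j<d$, the specialist $M_j$ returns $y_{j+1}$ with probability $p_j$, and $x$ otherwise.
- The generalist $M_*$ returns one of $y_0,\dots,y_d$, with $\Pr(X_*\le y_j)=p_j$ for $1\le j\le d$.

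We allow irrational probabilities until the end of Section 6.2.

**Lemma 6.1** *In this problem $C^K(x)<1/9$. For $j<d$, the unique myopic choice at $y_j$ is $M_j$.*

**Proof:** Evaluating the generalist $K$ times gives expected cost

$$\sum_{j<d}g_j(1-p_{j+1})^K\le\sum_{j<d}a_{j+1}^{-2}<\frac19.$$

For the second claim, we first show that

$$(p_j-p_{j+1})g_j>p_{j+1}g_{j+1}\qquad(j<d).\tag{10}$$

This is clear for $j=d-1$. Otherwise write $a=a_{j+1}$ and $a'=a_{j+2}$. We have

$$p_j-p_{j+1}\ge e^{-a/K}(1-e^{-1/K})\ge\frac{e^{-a/K}}{2K},\qquad g_j\ge\frac{e^a}{2a^2}.$$

Since $e^{(1-1/K)a}=100ae^{a'}$, the left side of (10) is at least $25e^{a'}/(Ka)$. Since $p_{j+1}\le a/K$ and $a'\ge a/4$, the right side is at most $16e^{a'}/(Ka)$. This proves (10).

Iterating (10) gives, for $j<k\le d$,

$$I_j(y_j)=p_jg_j>\sum_{i=j}^{k-1}p_{i+1}g_i+p_kg_k.$$

For $k=d$, the right side equals $I_*(y_j)$. For $k<d$, it is at least $p_k(y_j-y_{k+1})=I_k(y_j)$. The specialists $M_k$ with $k<j$ cannot improve on $y_j$. ∎

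### 6.2 Counting the Steps

The myopic strategy visits every level. The time $\tau$ at which it reaches $y_d=0$ is thus a sum of independent geometric variables with parameters $p_0,\dots,p_{d-1}$.

**Lemma 6.2** $\operatorname{Var}\tau<K^2/9$ *and* $E\tau\ge T(K,L)-O(K)$.

**Proof:** By (9),

$$\operatorname{Var}\tau=\sum_{j<d}\frac{1-p_j}{p_j^2}=\sum_{j<d}\frac1{4\sinh^2(a_j/(2K))}\le K^2\sum_{j<d}a_j^{-2}<\frac{K^2}9.$$

For the mean, we use $1/p_j\ge\max(1,K/a_j)$ on two disjoint ranges.

*Terms with $a_j\le K$.* We claim that these contribute at least

$$K\ln\ln\min(K,L)-O(K).\tag{11}$$

This is trivial for $K<160$. Otherwise, the first such term is at least $\min(K,L)/4$, by (9). In this range $a_j-a_{j+1}\le\ln(300a_j)$. Apply the mean value theorem to $\Lambda(a)=\ln\ln(300a)$:

$$\Lambda(a_j)-\Lambda(a_{j+1})\le\frac{\ln(300a_j)}{a_{j+1}\ln(300a_{j+1})}\le\frac1{a_j}\Big(\frac{a_j}{a_{j+1}}\Big)^2=\frac1{a_j}+O\Big(\frac{\ln a_j}{a_j^2}\Big).$$

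The errors have bounded sum because the $a_j$ are at least one apart. Telescoping proves (11).

*Terms with $a_j>U$, where now $U=40K\ln K$.* The recursion gives

$$\ln a_j-\ln a_{j+1}\le\frac1\kappa+\frac{4\ln(100a_j)}{a_j}.$$

Since $a_{j+1}\le e^{-1/K}a_j$, each interval $(e^iU,e^{i+1}U]$ contains at most $K+1$ terms. The error terms therefore sum to $O(K\ln U/U)=O(1)$. If $L>U$, telescoping shows that the number of terms in this range, and hence their contribution, is at least

$$\kappa\ln(L/U)-O(K).\tag{12}$$

If $L>U$, then (11) and (12) add up to at least $\kappa\ln(L/K)-O(K)$. This suffices, because $\ln L=O(L/K)$ in this case.

If $L\le U$, then (11) is at least $K\ln\ln L-O(K)$. This suffices, because now $L/K=O(\ln L)$. ∎

**Theorem 6.1** $N(K,V)\ge T(K,\ln V)-O(K)$ *and* $N_\varepsilon(K)\ge T(K,\ln\frac1\varepsilon)-O(K)$.

**Proof:** Take $L=\ln V$ for the first bound and $L=\ln\frac1{2\varepsilon}$ for the second. If $L<40$, then $T(K,L)=O(K)$ and there is nothing to prove. Otherwise use the problem above and put $n=\lfloor E\tau-K\rfloor$. By Lemma 6.2, $n\ge T(K,L)-O(K)$, and we may assume $n\ge0$.

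Costs are integers, so Chebyshev's inequality gives

$$EY_n\ge\Pr(\tau>n)>8/9.$$

This inequality and those of Lemma 6.1 are strict, finite in number, and continuous in $p_0,\dots,p_d$. They persist when the $p_j$ are replaced by sufficiently close rationals.

We obtain a problem with $x<e^L$ and $EY_n-C^K(x)>7/9$. This proves the first bound. It also proves the second, since there $\varepsilon x<1/2$. ∎

Theorems 5.1 and 6.1 prove (1).

### 6.3 Other Columns and Unequal Resource Consumption

One might expect a deeper column of the table to be a better rule for permanent use. In the worst case it is not, because it may keep postponing a safe method. This is the familiar procrastination of receding-horizon planning.

**Theorem 6.2** *For every $k\ge2$ and every $n$, there is a problem with $x=3$ on which $n$ steps using column $k$ have larger expected cost than one optimal step.*

**Proof:** Let $M_1$ return 2 with certainty. Let $M_2$ return 0 and 1 with probability $p$ each, and 3 otherwise.

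The best $k$-step strategy that begins with $M_1$ continues with $k-1$ evaluations of $M_2$. Exchanging its first two evaluations leaves its cost unchanged. The resulting strategy is strictly improved by using $M_2$ in place of $M_1$ whenever the first outcome is 1.

Column $k$ therefore selects $M_2$ at cost 3. Its expected cost after $n$ steps is at least $3(1-2p)^n$. For small $p>0$, this exceeds $2\ge C^1(3)$. ∎

Equal running times also matter. In the resource model of [6, Section 5], the natural myopic rule maximizes expected improvement per unit of resource. Take $x=1$. Let one method consume one unit and return 0 with probability $1/2$, and let another consume three units and return 0 with certainty. The optimal cost with three units is 0. The rule always selects the first method, so it never matches this cost, and it needs $\log_2(1/\varepsilon)$ units to come within $\varepsilon$ of it.

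## 7 Related Work

The model and its dynamic program are due to Einav and Fehling [6]. Russell and Wefald [13] develop the myopic control of deliberation. The same rule is known in Bayesian optimization as expected improvement. Bull [5] and Qin, Klabjan and Russo [11] analyze it when the objective must be learned. Here the distributions are known, so the entire loss comes from the absence of planning.

Asadpour and Nazerzadeh [1] and Golovin and Krause [8] analyze greedy strategies for stochastic submodular objectives, which include our saving $x-Y_n$. By [8], $n$ greedy steps obtain a fraction $1-e^{-n/K}$ of the optimal $K$-step saving. This gives $N_\varepsilon(K)\le\lceil K\ln(1/\varepsilon)\rceil$, the best previously stated guarantee for the myopic rule that we know of. It gives no finite bound on $N(K,V)$.

Goel, Guha and Munagala [7] minimize an expected minimum nonadaptively, using a budget enlarged by $O(\log\log V)$. With an enlargement of the same order, Wang, Gupta and Williams [14] come within a factor of four of the adaptive optimum. They allow unequal probing costs and variables that cannot be redrawn, so our results do not subsume theirs. Their algorithms are not the myopic rule.

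Brustle, Correa, Dütting and Verdugo [3] show that stopping without recall needs a factor $\Theta(\log\log(1/\varepsilon))$ more samples to obtain a fraction $1-\varepsilon$ of the expected best sample. Brustle et al. [4] treat nonidentical distributions, and Azar and Biran [2] treat minimization. The recursion behind (5) is an optimal stopping recursion, and Theorem 4.1 should be regarded as a version of their double logarithm. Section 5 gets below that rate by using the spread of the best cost as well as its mean.

Several of our tools are borrowed. The distribution defined by $q$ is a lattice envelope in a stochastic order; see Müller and Scarsini [10]. The exponential potential follows the drift method of Hajek [9]. A successful specialist performs a Newton step on $H$, and the tradeoff in (6) and (10) resembles Radzik's tradeoff between height and slope for the discrete Newton method [12].

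## 8 Summary and Future Work

We have determined, up to $O(K)$, how many myopic evaluations replace $K$ optimally planned ones. For $K=2$ the number is $\log_2\ln V+O(1)$, and for $K\ge\ln V$ it is $K\ln\ln\ln V+O(K)$. The one-step column is the only column of the table whose permanent use has a finite guarantee of this kind.

We have not optimized the $O(K)$ term. For practical cost ranges, the explicit bound of Theorem 4.1 is the one to use. Open problems include finding the best constant in that term and the dependence on the number of methods. It is also open whether the triple logarithm survives unequal resource consumption when all success probabilities are bounded away from one.
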